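\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Signal detection by $\mathbb{L}_p$-norm tests with arbitrarily small error probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent keywords: signal detection, consistency, large deviations, Neyman test, kernel estimators, maxisets

\begin{abstract}
We study tests generated by the $\mathbb{L}_p$-norm, $1\le p<\infty$, of an arbitrary linear estimator of a signal in Gaussian white noise. For each pair of small error probabilities we find the set of undetected signals, up to a dilation depending only on $p$. This gives a necessary and sufficient condition for any prescribed exponential rate of type II error probabilities, with no regularity assumptions on the estimator or the signal. We also find the exact exponents in the moderate deviation zone and, for $p>1$, the boundary of this zone.
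\end{abstract}

\section{Introduction}

For which signals does a given test have a prescribed, exponentially small type II error probability? Ermakov \cite{erm24}, continuing \cite{erm08,erm11,erm21}, studied this question for weighted sums of squared Fourier coefficients and for $\mathbb{L}_2$-norms of kernel estimators. His main criterion (Theorem 5.1 in \cite{erm24}) says that a fixed share of the energy of the signal must lie at low frequencies. It assumes that the weights are regular (conditions A1--A4 there). It also assumes that the norm of the signal, the number of essential weights and the rate are matched powers of the noise level, and that the rate lies in the moderate deviation zone.

We remove these assumptions and replace quadratic statistics by $\mathbb{L}_p$-norms of arbitrary linear estimators. Our main result, Theorem \ref{main}, is nonasymptotic and two-sided, and the two error probabilities in it may have unrelated orders. The general consistency criterion, Theorem \ref{crit}, follows from it. For $p=2$ it shows exactly for which weights Ermakov's criterion is true.

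For $p\ne2$ the closest work is that of Kock and Preinerstorfer \cite{kp}; see also Pinelis \cite{pin}. They characterized consistency at a fixed level for the $\ell_p$-norm of a vector with i.i.d.\ noise, and we take the function $\psi$ below from them. Their criterion does not cover dependent coordinates or rates of decay. Paouris and Valettas \cite{pvl} obtained deviation bounds for $\mathbb{L}_p$-norms in Lewis position, that is, for $\Lambda=I$ in the notation below. These are optimal in the worst case, whereas we need matching bounds for each individual norm and each shift. For $p=2$ upper bounds on the tails are classical \cite{lm}, and minimax rates with two prescribed error probabilities were found by Kim \cite{kim}. For moderate deviations of the $\mathbb{L}_1$-norm of density estimators see \cite{zai}.

The observation is the process
\[
dY_\eps(x)=S(x)\,dx+\eps\,dw(x),\qquad x\in[0,1],
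\]
where $S\in\mathbb{H}=\mathbb{L}_2(0,1)$ and $w$ is a Wiener process. The hypothesis is $S=0$.

Section \ref{s2} contains the definitions. Section \ref{s3} describes the error probabilities, and Section \ref{s4} gives the consistency criteria and maxisets. Kernel estimators are treated in Section \ref{s5}. All proofs are in Section \ref{s6}.

We write $\|\cdot\|$ for the norm of $\mathbb{H}$, $Z$ for a standard normal variable and $\Phi$ for its distribution function. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $p$. The relation $x_\eps=\Omega(y_\eps)$ means $\liminf_{\eps\to0}x_\eps/y_\eps>0$, and $x\asymp y$ means that $x/y$ is bounded away from zero and infinity. Put $p_-=\min(p,2)$ and $p_+=\max(p,2)$.

\section{Test statistics and consistency in the large deviation zone}\label{s2}

Fix $1\le p<\infty$. Let $\pi$ be a finite nonzero measure on a space $\T$, and let $e_t$, $t\in\T$, be a measurable family of unit vectors in $\mathbb{H}$. We consider the statistic
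\begin{equation}\label{stat}
T(Y_\eps)=\int_\T\Bigl|\eps^{-1}\int_0^1e_t\,dY_\eps\Bigr|^p\pi(dt).
\end{equation}
Up to a factor, this covers $\int|\hat S(t)|^p\,m(dt)$ for every linear estimator $\hat S(t)=\int k_t\,dY_\eps$ and every measure $m$ for which the null expectation is finite and positive. Indeed, take $e_t=k_t/\|k_t\|$ and $d\pi=\|k_t\|^pdm$.

For $f\in\mathbb{H}$ write $f_t=\langle f,e_t\rangle$. Define
\[
\psi(x)=\begin{cases}x^2,&|x|\le1,\\|x|^p,&|x|>1,\end{cases}\qquad
M(f)=\int\psi(f_t)\,d\pi,\qquad W(a)=\sup_{\|f\|\le a}M(f).
\]
The operator $\Lambda f=\int f_te_t\,d\pi$ is nonnegative and has finite trace. Let $\lambda_1\ge\lambda_2\ge\dots$ be its eigenvalues, and put
\[
\sigma^2=\sum_j\lambda_j^2=\iint\langle e_s,e_t\rangle^2\,\pi(ds)\pi(dt),
\]
\[
U(a)=a\sigma+W(a),\qquad V(b)=\sum_{j\le b^2}\lambda_j+b\Bigl(\sum_{j>b^2}\lambda_j^2\Bigr)^{1/2}.
\]
For $p\ge2$ we have $W(a)\asymp a^2\lambda_1+a^p\sup_{\|f\|=1}\int|f_t|^pd\pi$. The expression $V$ is familiar from tail estimates for Rademacher sums \cite{ms}.

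Let $x_a$ be the null quantile of $T$ of order $\Phi(a)$. For $a\ge1$ the test $L_a=\mathbf{1}_{\{T>x_a\}}$ has type I error probability $\alpha(L_a)=\Phi(-a)$ (see Section \ref{s63}). Its type II error probability is $\beta(L_a,S)=\Pb_S(T\le x_a)$.

In asymptotic statements $p$ is fixed, while $\T$, $\pi$ and $e_t$ may depend on $\eps$ in any way. Let $r_\eps\to\infty$. Following \cite{erm24}, we call a family $S_\eps$ \emph{$r_\eps^2$-LD consistent} if
\[
|\log\beta(L_{a_\eps},S_\eps)|=\Omega(r_\eps^2)
\]
whenever $|\log\alpha(L_{a_\eps})|=o(r_\eps^2)$, that is, whenever $1\le a_\eps=o(r_\eps)$. The restriction $a_\eps\ge1$ is harmless, since $\beta$ decreases as the level grows.

\section{Type I and type II error probabilities}\label{s3}

For $a,b\ge1$ define
\[
\mathcal{B}_{a,b}=\bigl\{u+\nu:\ \|u\|\le b,\ M(\nu)\le U(a)+V(b)\bigr\}.
\]

\begin{thm}\label{main}
There is $C=C(p)$ such that, for every statistic \eqref{stat}, every $\eps>0$ and all $a,b\ge1$,
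\begin{equation}\label{null}
C^{-1}U(a)\le x_a-x_0\le CU(a)
\end{equation}
and
\begin{equation}\label{incl}
C^{-1}\eps\,\mathcal{B}_{a,b}\subset\{S:\ \beta(L_a,S)\ge\Phi(-b)\}\subset C\eps\,\mathcal{B}_{a,b}.
\end{equation}
\end{thm}

Thus, for each shape of the signal, the amplitude needed for error probabilities $\Phi(-a)$ and $\Phi(-b)$ is determined up to a factor depending only on $p$.

The two probabilities play different roles. Take, for example, a statistic of Cram\'er--von Mises type, with $p=2$ and $\lambda_j\asymp j^{-2}$. Then $U(a)\asymp a^2$ and $V(b)\asymp1$, so the critical amplitude of the $j$th eigenfunction has order $\eps(aj+b)$.

In the moderate deviation zone we can give exact constants. Denote
\[
G(x)=\E|x+Z|^p,\qquad D(f)=\int(G(f_t)-G(0))\,d\pi,\qquad v^2=\Var_0T.
\]
We shall see that $D\asymp M$ and $v\asymp\sigma$.

\begin{thm}\label{exact}
Let $r_\eps\to\infty$ and
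\begin{equation}\label{zone}
W(r_\eps)=o(r_\eps\sigma).
\end{equation}
If $1\le a_\eps=O(r_\eps)$ and $D(S_\eps/\eps)=O(r_\eps\sigma)$, then
\begin{equation}\label{gauss}
\Phi^{-1}\bigl(\beta(L_{a_\eps},S_\eps)\bigr)=a_\eps-D(S_\eps/\eps)/v+o(r_\eps).
\end{equation}
Conversely, if $p>1$ and \eqref{gauss} holds for all such $a_\eps$ and $S_\eps$, then \eqref{zone} holds.
\end{thm}

If $D(S_\eps/\eps)/v-a_\eps=\Omega(r_\eps)$, then \eqref{gauss} gives $2|\log\beta|\sim(D(S_\eps/\eps)/v-a_\eps)^2$. For $p=2$ and regular weights this is the logarithmic part of Theorem 3.1 in \cite{erm24}. We do not extend the relative error asymptotics obtained there in a narrower zone.

\section{Necessary and sufficient conditions of LD consistency}\label{s4}

\subsection{General criterion}

\begin{thm}\label{crit}
For any statistics \eqref{stat}, any $r_\eps\to\infty$ and any signals $S_\eps$, the following are equivalent.

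{\rm i.} The family $S_\eps$ is $r_\eps^2$-LD consistent.

{\rm ii.} There is $\delta>0$ such that both error probabilities of $L_{\delta r_\eps}$ are at most $\Phi(-\delta r_\eps)$ for small $\eps$.

{\rm iii.} We have
\begin{equation}\label{cond}
M(S_\eps/\eps)=\Omega\bigl(r_\eps\sigma+W(r_\eps)\bigr).
\end{equation}
If \eqref{cond} fails, then $\limsup\beta(L_{a_\eps},S_\eps)=1$ for some $a_\eps=o(r_\eps)$.

For fixed $a\ge1$, we have $\beta(L_a,S_\eps)\to0$ if and only if $M(S_\eps/\eps)/\sigma\to\infty$.
\end{thm}

For $p\ge1$ and levels at most $\Phi(-1)$, the last statement extends Theorem 3.1 in \cite{kp} to arbitrary weights and correlations.

\subsection{Quadratic statistics. Maxisets}

Let $p=2$ and $\T=\mathbb{N}$, and let $e_j=\phi_j$ be an orthonormal basis. The weights $\pi\{j\}=\lambda_j$ are any nonincreasing summable sequence depending on $\eps$. For $S_\eps=\sum\theta_{\eps j}\phi_j$, condition \eqref{cond} becomes
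\[
\sum_j\lambda_j\theta_{\eps j}^2=\Omega\bigl(\eps^2(r_\eps\sigma+r_\eps^2\lambda_1)\bigr).
\]
Given $\rho_\eps>0$ and positive integers $k_\eps$, Ermakov's condition is
\begin{equation}\label{four}
\sum_{j\le nk_\eps}\theta_{\eps j}^2=\Omega(\rho_\eps^2)\quad\text{for some }n\in\mathbb{N}.
\end{equation}
Put $\kappa_\eps(j)=\rho_\eps^2\lambda_j/(\eps^2U(r_\eps))$ and consider three assumptions.

\smallskip
\noindent{\bf B1.} $\liminf_{\eps\to0}\kappa_\eps(nk_\eps)>0$ for every $n\in\mathbb{N}$.

\noindent{\bf B2.} $\lim_{n\to\infty}\limsup_{\eps\to0}\kappa_\eps(nk_\eps)=0$.

\noindent{\bf B3.} $\limsup_{\eps\to0}\kappa_\eps(1)<\infty$.
\smallskip

The Besov body $\bar{\mathbb{B}}^s_{2\infty}(P_0)$ consists of the signals $\sum\theta_j\phi_j$ such that $\sup_{x>0}x^{2s}\sum_{j>x}\theta_j^2\le P_0$.

\begin{thm}\label{quad}
{\rm i.} Condition \eqref{four} is equivalent to $r_\eps^2$-LD consistency for all families with $\|S_\eps\|\asymp\rho_\eps$ if and only if {\rm B1--B3} hold.

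{\rm ii.} Assume {\rm B1} and {\rm B2}, with $\rho_\eps=\eps^{2\vartheta}$ and $k_\eps\asymp\rho_\eps^{-1/s}$, where $\vartheta,s>0$. Then the bodies $\bar{\mathbb{B}}^s_{2\infty}(P_0)$ are maxisets in the following sense. Every family in such a body with $\|S_\eps\|\asymp\rho_\eps$ is $r_\eps^2$-LD consistent. If $S$ lies in none of these bodies, there are $m_l\to\infty$ and $\eps_l\to0$ such that the tails $\sum_{j>m_l}\theta_j\phi_j$ have norms $\rho_{\eps_l}$ and are not $r_{\eps_l}^2$-LD consistent.
\end{thm}

\begin{remark}\rm
Conditions A1--A4 of \cite{erm24} give $\lambda_{nk_\eps}\asymp\lambda_1$ for each $n$, and $\lambda_{nk_\eps}=O(\lambda_1/n)$ uniformly in $n$. Hence $\sigma\asymp\lambda_1k_\eps^{1/2}$. The choice made there is $\rho_\eps=\eps^{2\vartheta}$ and $k_\eps\asymp\eps^{-4+8\vartheta+4\omega}$, which corresponds to $r_\eps=\eps^{-2\omega}$ in our normalization. Then B1--B3 hold for $0<2\omega\le1-2\vartheta$. We recover Theorem 5.1 of \cite{erm24}, together with the large deviation endpoint $2\omega=1-2\vartheta$ excluded there.

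If $\lambda_j\asymp j^{-2}$ and $k_\eps\asymp\rho_\eps/(\eps r_\eps)\to\infty$, then B1 and B2 hold but B3 fails. Here \eqref{four} is sufficient but not necessary.
\end{remark}

\section{Tests based on kernel estimators}\label{s5}

Let $K$ be bounded and supported in $[-1/2,1/2]$, with $\int K=1$. Put $K_h=h^{-1}K(\cdot/h)$ for $0<h\le1/2$, and take convolutions on the circle of length one. Choose
\[
e_t=h^{1/2}K_h(t-\cdot)/\|K\|,\qquad \pi(dt)=h^{-1}dt.
\]
Then $L_a$ is the test generated by the $\mathbb{L}_p$-norm of the kernel estimator. The constants in the next theorem depend on $p$ and $K$.

\begin{thm}\label{kern}
For $a,b\ge1$,
\[
U(a)\asymp ah^{-1/2}+a^ph^{p_-/2-1},\qquad V(b)\asymp\min(bh^{-1/2},h^{-1}).
\]
Let $h=h_\eps\to0$. A family $S_\eps$ is $r_\eps^2$-LD consistent if and only if
\begin{equation}\label{kcond}
\int_0^1\psi\bigl(\eps^{-1}h^{1/2}(K_h*S_\eps)(t)\bigr)\,dt=\Omega\bigl(r_\eps h^{1/2}+r_\eps^ph^{p_-/2}\bigr).
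\end{equation}
Condition \eqref{zone} is equivalent to $r_\eps^{p_+-1}h^{1/2}\to0$.

Let $p>2$. Every family that is $r_\eps^2$-LD consistent for the $\mathbb{L}_2$-norm is so for the $\mathbb{L}_p$-norm if and only if $r_\eps^{p-1}h^{1/2}=O(1)$.
\end{thm}

Kock and Preinerstorfer \cite{kp} showed that at a fixed level a larger $p$ detects more alternatives. The last statement gives the rate at which this advantage over $p=2$ ends for kernel tests.

\begin{remark}\rm
Even for $p=2$, condition \eqref{kcond} cannot always be replaced by \eqref{four} with $k_\eps\asymp1/h$. If $K$ is uniform and $1/h$ is an integer, then $K_h*S=0$ for a harmonic $S$ of frequency $1/h$. So the kernel version of the criterion in \cite{erm24} needs a restriction that avoids the zeros of the Fourier transform $\hat K$.
\end{remark}

\section{Proof of Theorems}\label{s6}

\subsection{Preliminaries}

Put $g(x)=|x|^p$, $F(y)=\int g(y_t)\,d\pi$, $\mu=S/\eps$ and $\xi_t=\int e_t\,dw$. Then $T=F(\mu+\xi)$ and $\E_ST=m_0+D(\mu)$, where $m_0=\E F(\xi)$. Define
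\[
q(\mu,z)=\inf\{x:\ \Pb(F(\mu+\xi)\le x)\ge\Phi(z)\}.
\]
Thus $x_a=q(0,a)$, and $\beta(L_a,S)\ge\Phi(z)$ if and only if $q(\mu,z)\le q(0,a)$.

It suffices to prove our estimates of $q$ for finite $\T$. Indeed, approximate $t\mapsto e_t$ pointwise by maps taking finitely many values of unit norm. By dominated convergence, $T$ converges in mean square, $\Lambda$ converges in trace norm, and $M$ converges uniformly on balls. The quantiles converge at the continuity points of $q(\mu,\cdot)$. The approximating quantile functions are convex, as shown below, so the monotone limit is continuous and they converge everywhere. In asymptotic statements the approximation is chosen separately for each $\eps$.

So let $\T$ be finite and replace $\mathbb{H}$ by the span of the $e_t$. Then $\xi$ is a standard Gaussian vector with law $\gamma$, the function $F^{1/p}$ is a norm, and the law of $F(\mu+\xi)$ has no atoms. Put $\nabla F(y)=\int g'(y_t)e_t\,d\pi$, with $g'(0)=0$. This is always a subgradient of $F$.

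For $A\ge1$ we have
\begin{equation}\label{scal}
A^{p_-}\psi(x)\le\psi(Ax)\le A^{p_+}\psi(x),
\end{equation}
and the same holds for $M$ and $W$. Hence $M(f+f')\le C(M(f)+M(f'))$. Also $V(b)\le2b\sigma$. The function $G$ is even and smooth, $G''>0$, and $G(x)\sim|x|^p$ at infinity. Therefore $G-G(0)\asymp\psi$ and $D\asymp M$.

We use the following classical facts.

\smallskip
\noindent{\bf G1} (Ehrhard \cite{ehr}). The function $\Phi^{-1}(\gamma(\cdot))$ is concave with respect to Minkowski combinations of convex sets.

\noindent{\bf G2} (isoperimetry \cite{bor}). If $\gamma(A)\ge\Phi(z)$, then the $s$-neighbourhood of $A$ has measure at least $\Phi(z+s)$.

\noindent{\bf G3} (Brascamp--Lieb inequality in Ball's form \cite{ball}). Let $n_t$ be unit vectors, $c_t>0$ and $\sum c_tn_t\otimes n_t\le I$. Then, for $f_t\ge0$,
\[
\E\prod_tf_t(\langle\xi,n_t\rangle)^{c_t}\le\prod_t(\E f_t(Z))^{c_t}.
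\]
The usual statement assumes $\sum c_tn_t\otimes n_t=I$. Ours follows by adding vectors with $f_t=1$.

\noindent{\bf G4.} Let $f_1,f_2$ have coefficients $\hat f_1(k),\hat f_2(k)$ in the orthonormal Hermite basis. For jointly normal standard $Z_1,Z_2$ with correlation $\varrho$, we have $\E f_1(Z_1)f_2(Z_2)=\sum_k\varrho^k\hat f_1(k)\hat f_2(k)$. By hypercontractivity \cite{nel}, $\sum_k2^{-k}\hat f(k)^2\le(\E|f(Z)|^{3/2})^{4/3}$.

\noindent{\bf G5.} Let $H$ be symmetric with operator norm at most $1/2$. The density $l$ of $N(0,I+H)$ with respect to $\gamma$ satisfies $\int l^2d\gamma=\det(I-H^2)^{-1/2}\le\exp(\tr H^2)$.
\smallskip

Applying G1 to the sets $\{y:F(\mu+y)\le x\}$ shows that $q$ is jointly convex in $(\mu,z)$. The Neyman--Pearson lemma gives
\begin{equation}\label{np}
q(u,z)\le q(0,z+\|u\|).
\end{equation}
Since $g$ is even, $\hat g(2)\ne0$ and $g'$ is odd, G4 gives
\begin{equation}\label{var}
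v\asymp\sigma,\qquad\E\nabla F(\xi)=0,\qquad\E\|\nabla F(\xi)\|^2\le C\sigma^2.
\end{equation}

When an integer $N\ge1$ has been chosen, $\Pi$ denotes the projection onto the first $N$ eigenvectors of $\Lambda$, and $\tau_t=\|\Pi e_t\|^2$. If $N$ exceeds the dimension, then $\Pi=I$. Note that $\int\tau_t\,d\pi=\sum_{j\le N}\lambda_j$.

The first lemma combines a remark of Kwapie\'n \cite{kw} with the small deviation inequality of Paouris and Valettas \cite{pvs}. We write $\KL$ for relative entropy.

\begin{lem}\label{low}
Let $f$ be convex, with mean $\bar f$ and variance $s^2$ under $\gamma$. Then its median lies in $[\bar f-3s,\bar f]$, and for every probability measure $Q$ of finite relative entropy
\[
\int f\,dQ\ge\bar f-Cs\,(1+\KL(Q|\gamma))^{1/2}.
\]
\end{lem}

\begin{proof}
Assume $s>0$. By G1, $f(\xi)$ is distributed as $\tilde q(Z)$ with $\tilde q$ convex and nondecreasing. Jensen's inequality gives $\tilde q(0)\le\bar f$. By Chebyshev's inequality, $\tilde q(0)$ and $\tilde q(1)$ are within $3s$ of $\bar f$. Hence $\tilde q(z)\ge\bar f-6s(1+|z|)$, and so $\int\exp\{(\bar f-f)_+^2/(Cs)^2\}\,d\gamma\le e$. The variational formula for entropy yields $\int(\bar f-f)_+^2dQ\le C^2s^2(1+\KL(Q|\gamma))$.
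\end{proof}

\subsection{Uniform linearization of the statistic}

The main step is a bound, uniform on balls, for the convex nonnegative function
\[
\mathcal{R}(u)=F(\xi+u)-F(\xi)-\langle\nabla F(\xi),u\rangle.
\]
We first show that a shift $u$ cannot be concentrated on the indices where $\xi_t$ takes rare values, even when $u$ is allowed to depend on $\xi$.

\begin{lem}\label{fam}
Let $\mathcal{E}\subset\mathbb{R}$ be a Borel set, $\delta=\Pb(Z\in\mathcal{E})$ and $J=\{t:\xi_t\in\mathcal{E}\}$. Let $\mathcal{A}$ be a family of at most $e^m$ subsets of $\T$, where $m\ge1$. Then
\[
\E\max_{A\in\mathcal{A}}\bigl[\pi(A\cap J)-4\delta\pi(A)\bigr]_+\le7\delta^{1/6}m^{1/2}\sigma.
\]
\end{lem}

\begin{proof}
Assume $\delta>0$. Take $N=\lfloor m\delta^{-1/3}\rfloor$ and $\ell=2\sigma(N+1)^{-1/2}$. Then
\[
\int\tau_t\,d\pi\le\delta^{-1/6}m^{1/2}\sigma,\qquad2\lambda_{N+1}\le\ell\le2\delta^{1/6}m^{-1/2}\sigma.
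\]
Put $\T'=\{t:\tau_t\le1/2\}$, $\delta_t=\Pb(\xi_t\in\mathcal{E}\mid\Pi\xi)$ and
\[
X_A=\int_{A\cap\T'}(\mathbf{1}_{\{\xi_t\in\mathcal{E}\}}-2\delta_t)\,d\pi.
\]
For every $A$,
\begin{equation}\label{three}
\pi(A\cap J)-4\delta\pi(A)\le X_A+2\int_{\T'}(\delta_t-2\delta)_+\,d\pi+\pi(J\setminus\T').
\end{equation}

For the first term, condition on $\Pi\xi$ and apply G3 with $n_t=(I-\Pi)e_t/\sqrt{1-\tau_t}$ and $c_t=\pi\{t\}/\ell$, $t\in A\cap\T'$. This is allowed because $\sum c_tn_t\otimes n_t\le(2\lambda_{N+1}/\ell)I$. Since $1+(e-1)\delta_t\le e^{2\delta_t}$, we get $\E e^{X_A/\ell}\le1$. Hence
\[
\E\max_A(X_A)_+\le\ell\log(1+e^m)\le4\delta^{1/6}m^{1/2}\sigma.
\]

For the second term, let $t\in\T'$ and $f=\mathbf{1}_{\mathcal{E}}$. By G4,
\[
\Var\delta_t=\sum_{k\ge1}\tau_t^k\hat f(k)^2\le2\tau_t\sum_k2^{-k}\hat f(k)^2\le2\tau_t\delta^{4/3}.
\]
Since $(\delta_t-2\delta)_+\le(\delta_t-\delta)^2/(4\delta)$, the second term in \eqref{three} has mean at most $\delta^{1/3}\int\tau_t\,d\pi$.

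The third term has mean $\delta\pi(\T\setminus\T')\le2\delta\int\tau_t\,d\pi$. Adding the three bounds proves the lemma.
\end{proof}

\begin{lem}\label{unif}
Let $\chi\ge0$ be a Borel function and $\|\chi\|_{24}=(\E\chi(Z)^{24})^{1/24}<\infty$. For every $R>0$,
\[
\E\sup_{\|u\|\le R}\Bigl[\int\chi(\xi_t)\mathbf{1}_{\{|u_t|>1\}}d\pi-4\,\E\chi(Z)\,\pi\{|u_t|>1/3\}\Bigr]_+\le C\|\chi\|_{24}R\sigma.
\]
\end{lem}

\begin{proof}
Since $|u_t|\le R$, we may assume $R>1$.

For each $m\ge1$ there is a set of at most $e^{Cm}$ vectors such that every $u$ with $\|u\|\le R$ has an approximation $u'$ in this set with
\begin{equation}\label{net}
\int(u_t-u'_t)^2d\pi=\|\Lambda^{1/2}(u-u')\|^2\le2R^2\sigma m^{-1/2}.
\end{equation}
To see this, put $n=\lceil m\rceil$ and note that $\lambda_j\le\sigma j^{-1/2}$. In the eigenbasis of $\Lambda$, the coordinates $j>n$ contribute at most $R^2\sigma n^{-1/2}$. The first $n$ coordinates of $\Lambda^{1/2}u$ lie in the ellipsoid with half-axes $R\sigma^{1/2}j^{-1/4}$. By comparison of volumes, an $R\sigma^{1/2}n^{-1/4}$-separated subset of this ellipsoid has at most $3^n(n^n/n!)^{1/4}\le e^{Cm}$ points. This proves \eqref{net}.

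First let $\chi=\mathbf{1}_{\mathcal{E}}$ with $\delta=\Pb(Z\in\mathcal{E})>0$, and take $m=R^2\delta^{-1/6}$. By \eqref{net}, the set $\{t:|u_t-u'_t|>1/3\}$ has measure at most $18\delta^{1/12}R\sigma$. Outside this set,
\[
\{|u_t|>1\}\subset\{|u'_t|>2/3\}\subset\{|u_t|>1/3\}.
\]
Apply Lemma \ref{fam} to the sets $\{|u'_t|>2/3\}$. It bounds the expectation in question by $C\delta^{1/12}R\sigma$.

For general $\chi$, integrate this bound over the level sets $\{\chi>y\}$ and use $\int_0^\infty\Pb(\chi(Z)>y)^{1/12}dy\le2\|\chi\|_{24}$.
\end{proof}

\begin{lem}\label{rem}
For each $\eta>0$ there is $C_\eta$, depending only on $p$ and $\eta$, such that for all $R>0$
\[
\E\sup_{\|u\|\le R}\mathcal{R}(u)\le\eta R\sigma+C_\eta W(R).
\]
\end{lem}

\begin{proof}
For $s>0$ put $\Delta_s(x)=g'(x+s)-g'(x-s)$ and $\psi_1(s)=\psi(s)/s$. Then
\[
g(x+y)-g(x)-g'(x)y\le\int_0^{|y|}\Delta_s(x)\,ds,\qquad\int_0^{|y|}\psi_1(s)\,ds\le\psi(y),
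\]
and $\E\Delta_s(Z)=2G'(s)\le C\psi_1(s)$. Take $B\ge p2^p$ and $\chi_s=(\Delta_s-B\psi_1(s))_+$. We obtain
\[
\mathcal{R}(u)\le BM(u)+\int_0^\infty\!\!\int\chi_s(\xi_t)\mathbf{1}_{\{|u_t|>s\}}\,d\pi\,ds.
\]
Apply Lemma \ref{unif} to $u/s$. For all $\|u\|\le R$ the inner integral is at most $C\psi_1(s)\pi\{|u_t|>s/3\}+X_s$, where $X_s\ge0$ does not depend on $u$ and $\E X_s\le C\|\chi_s\|_{24}R\sigma/s$. The integral of the first term over $s$ is at most $CM(3u)$. Therefore
\[
\E\sup_{\|u\|\le R}\mathcal{R}(u)\le(B+C)W(R)+CR\sigma\int_0^\infty\|\chi_s\|_{24}\frac{ds}{s}.
\]

For $s\le1$ we have
\[
\|\chi_s\|_{24}^{24}\le(\E\Delta_s(Z))^{1/2}(\E\Delta_s(Z)^{47})^{1/2}\le Cs^{1/2}.
\]
For $s>1$ we have $\Delta_s(x)\le p2^p\max(|x|,s)^{p-1}$. Hence $\chi_s(x)\le C|x|^{p-1}\mathbf{1}_{\{|x|>s\}}$ and $\|\chi_s\|_{24}\le Ce^{-cs^2}$. These bounds do not depend on $B$. By dominated convergence, the last integral tends to zero as $B\to\infty$.
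\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{s63}

Write $d_a=q(0,a)-q(0,0)$. By Lemma \ref{low} and \eqref{var}, $0\le m_0-q(0,0)\le C\sigma$.

\smallskip
\emph{Step 1. Upper bound for the critical value.} We have
\[
\sup_{\|u\|\le a}F(\xi+u)-m_0\le|F(\xi)-m_0|+a\|\nabla F(\xi)\|+\sup_{\|u\|\le a}\mathcal{R}(u).
\]
By \eqref{var}, Lemma \ref{rem} and Markov's inequality, the right side is at most $CU(a)$ with probability at least $1/2$. Now G2 gives
\begin{equation}\label{up}
q(0,a)\le m_0+CU(a).
\end{equation}

\emph{Step 2. Lower bound for the critical value.} We claim that
\begin{equation}\label{claim}
\Pb(F(u+\xi)\le q(0,a))\ge0.6\quad\text{implies}\quad M(u)\le Cd_a.
\end{equation}
Under this assumption the convex symmetric set $A=\{y:\max_\pm F(y\pm u)\le q(0,a)\}$ has $\gamma(A)\ge0.2$. By Pr\'ekopa's theorem, $z\mapsto\Pb(\xi\in A\mid\xi_t=z)$ is log-concave. It is also even, and so it is nonincreasing in $|z|$. Since $\Pb(|Z|\le0.1)<0.1$, it is at least $0.1$ on $[-0.1,0.1]$.

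The function
\[
y\mapsto\int_{-0.1}^{0.1}\bigl(g(z+y)+g(z-y)-2g(z)\bigr)\,dz
\]
has a nonnegative integrand. For $y>0$ its derivative is $2(g(y+0.1)-g(y-0.1))\ge c\psi(y)/y$, so the function is at least $c\psi(y)$. Consequently
\[
cM(u)\le\E\mathbf{1}_A(\xi)\bigl(F(\xi+u)+F(\xi-u)-2F(\xi)\bigr)\le2\E(q(0,a)-F(\xi))_+.
\]
By convexity and monotonicity, $q(0,z)\ge q(0,0)-|z|d_1$. So the right side is at most $4d_a$, and \eqref{claim} follows.

By \eqref{np}, the assumption of \eqref{claim} holds whenever $\|u\|\le a/2$. Thus $W(a)\le Cd_a$.

Next let $\zeta\sim N(0,\Lambda/(50\sigma))$ be independent of $\xi$. By G5,
\[
\Pb(F(\zeta+\xi)\le q(0,1))\ge\Phi(1)-(e^{1/2500}-1)^{1/2}>0.8.
\]
Hence $u=\zeta$ satisfies the assumption of \eqref{claim}, with $a=1$, on an event $\mathcal{G}$ of probability at least $1/2$. The variances $s_t^2$ of $\zeta_t$ are at most $1$, and $\int s_t^2d\pi=\sigma/50$. Since $\Pb(|\zeta_t|\ge s_t/4)\ge0.8$, we get $\E\mathbf{1}_{\mathcal{G}}\psi(\zeta_t)\ge cs_t^2$. Therefore $c\sigma\le\E\mathbf{1}_{\mathcal{G}}M(\zeta)\le Cd_1$. Convexity gives $d_a\ge ad_1$, so
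\begin{equation}\label{down}
d_a\ge cU(a).
\end{equation}
This proves \eqref{null}. It also shows, for general $\T$, that $q(0,\cdot)$ is strictly increasing on $[1,\infty)$. Hence $\alpha(L_a)=\Phi(-a)$.

\smallskip
\emph{Step 3. Detected signals.} We prove that
\begin{equation}\label{det}
q(\mu,-b)\ge m_0+c\inf_{\|u\|\le Cb}M(\mu+u)-CV(b).
\end{equation}
Put $x=q(\mu,-b)$ and $N=\lfloor b^2\rfloor$. Let $\zeta=(I-\Pi)\xi$ and let $\gamma'$ be its law. For large $C$ we have $\Pb(\|\Pi\xi\|>Cb)\le\Phi(-b)/2$. By Fubini's theorem there is $u_1$, $\|u_1\|\le Cb$, such that
\[
\Pb(F(\mu+u_1+\zeta)\le x)\ge\Phi(-b)/2.
\]
Let $Q_1$ be the law of $\zeta$ given this event, $u_2$ its mean, and $Q$ its centered version. Then
\[
\KL(Q|\gamma')+\|u_2\|^2/2=\KL(Q_1|\gamma')\le\log(2/\Phi(-b))\le Cb^2.
\]
For $\nu=\mu+u_1+u_2$ we thus have $\|\nu-\mu\|\le Cb$ and $x\ge\int F(\nu+y)\,Q(dy)$.

Fix $z_0\ge1$ with $z_0^p\ge2G(0)$, and put $\T_0=\{t:|\nu_t|\le z_0,\ \tau_t\le1/2\}$. For $t\notin\T_0$, Jensen's inequality gives
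\begin{equation}\label{out}
\int g(\nu_t+y_t)\,Q(dy)\ge|\nu_t|^p\ge G(0)+c\psi(\nu_t)-C\tau_t.
\end{equation}
For $t\in\T_0$, smoothness of $G$ gives
\begin{equation}\label{in}
\E g(\nu_t+\zeta_t)=(1-\tau_t)^{p/2}G\Bigl(\frac{\nu_t}{\sqrt{1-\tau_t}}\Bigr)\ge G(0)+c\psi(\nu_t)-C\tau_t.
\end{equation}
For these $t$ write $g(\nu_t+\zeta_t)=\E g(\nu_t+\zeta_t)+l_t\zeta_t+\eta_t$, where $l_t=\E g'(\nu_t+\zeta_t)$. Then $|l_t|\le C|\nu_t|$. The remainder $\eta_t$ is a function of $\zeta_t$ orthogonal to $1$ and $\zeta_t$, with $\E\eta_t^2\le C$. The Cauchy--Schwarz inequality and G4 give, respectively,
\[
\Var\int_{\T_0}l_t\zeta_t\,d\pi\le\lambda_{N+1}\int_{\T_0}l_t^2\,d\pi\le C\lambda_{N+1}M(\nu),
\]
\[
\Var\int_{\T_0}\eta_t\,d\pi\le C\iint\langle(I-\Pi)e_s,e_t\rangle^2\,\pi(ds)\pi(dt)=C\sum_{j>N}\lambda_j^2.
\]
Apply Lemma \ref{low} to $y\mapsto\int_{\T_0}g(\nu_t+y_t)\,d\pi$ and the measure $Q$. Using \eqref{out}, \eqref{in} and $b^2\lambda_{N+1}\le2\sum_{j\le N}\lambda_j$, we obtain
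\[
x\ge m_0+cM(\nu)-CV(b)-C(V(b)M(\nu))^{1/2}.
\]
This implies \eqref{det}.

\smallskip
\emph{Step 4. Undetected signals.} We prove that, for small $c_0=c_0(p)>0$,
\begin{equation}\label{undet}
M(\nu)\le c_0(U(a)+V(b))\quad\text{implies}\quad q(\nu,-b)\le q(0,a).
\end{equation}
Keep $N=\lfloor b^2\rfloor$ and put $s^2=\sum_{j>N}\lambda_j^2$. If $bs\le2\sum_{j\le N}\lambda_j$, take $H=\Pi$. Otherwise $b\lambda_{N+1}<s$, and we take $H=(b/s)(I-\Pi)\Lambda$. In both cases
\begin{equation}\label{H}
0\le H\le I,\qquad\tr H^2\le b^2,\qquad\tr H\Lambda\ge V(b)/3.
\end{equation}
For $\tilde\xi\sim N(0,I-H/2)$ we have
\[
\tilde m:=\E F(\tilde\xi)=G(0)\int(1-\langle He_t,e_t\rangle/2)^{p/2}d\pi\le m_0-cV(b).
\]
By Lemma \ref{low}, $\Pb(F(\tilde\xi)\le\tilde m)\ge1/2$. By G5 and the Cauchy--Schwarz inequality, $\Pb(F(\xi)\le\tilde m)\ge e^{-b^2/4}/4\ge\Phi(-2b)$. Thus $q(0,-2b)\le\tilde m$. Joint convexity of $q$ and Lemma \ref{low} now give
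\[
q(\nu,-b)\le\tfrac12q(2\nu,0)+\tfrac12q(0,-2b)\le m_0+CM(\nu)-cV(b).
\]
By \eqref{down}, $q(0,a)\ge m_0+cU(a)-C\sigma$. This proves \eqref{undet} when $U(a)+V(b)\ge C_1\sigma$, for a sufficiently large $C_1=C_1(p)$.

In the remaining case $M(\nu)\le c_0C_1\sigma$. For small $c_0$, \eqref{down} then gives $D(\nu)\le d_1/10$. The variable
\[
X=\tfrac12(F(\xi+\nu)+F(\xi-\nu))-F(\xi)
\]
is nonnegative and has mean $D(\nu)$. So with probability at least $0.4$ we have both $X\le d_1$ and $F(\xi)\le q(0,0)$. On this event $\min_\pm F(\xi\pm\nu)\le q(0,1)$. By symmetry, $\Pb(F(\nu+\xi)\le q(0,1))\ge0.2>\Phi(-1)$, and \eqref{undet} follows.

\smallskip
\emph{Step 5. Conclusion.} The estimates above pass to general $\T$, with a smaller $c_0\le1$. Consider the convex set $\mathcal{N}_{a,b}=\{\mu:q(\mu,-b)\le q(0,a)\}$. The middle set in \eqref{incl} is $\eps\mathcal{N}_{a,b}$.

By \eqref{np}, $\mathcal{N}_{a,b}$ contains the ball of radius $b$. By \eqref{undet} and \eqref{scal}, it contains $c_0\nu$ whenever $M(\nu)\le U(a)+V(b)$. Hence it contains $(c_0/2)\mathcal{B}_{a,b}$.

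Conversely, let $\mu\in\mathcal{N}_{a,b}$. By \eqref{up} and \eqref{det}, there is $u$ with $\|u\|\le Cb$ and $M(\mu+u)\le C(U(a)+V(b))$. By \eqref{scal}, $\mu\in C\mathcal{B}_{a,b}$. \qed

\subsection{Proof of Theorem \ref{exact}}

We omit the index $\eps$. Constants here may depend on those in the assumptions. We show that, for $D(\mu)=O(r\sigma)$ and $z=O(r)$,
\begin{equation}\label{lin}
q(\mu,z)=m_0+D(\mu)+zv+o(r\sigma).
\end{equation}
Comparing $q(0,a)$ with $q(\mu,a-D(\mu)/v\pm\delta r)$ for arbitrary $\delta>0$ then gives \eqref{gauss}.

\smallskip
\emph{Step 1. The gradient.} By \eqref{zone} and \eqref{scal}, we can choose $R$ with $R/r\to\infty$ and $W(R)=o(R\sigma)$. Put
\[
\Theta_s(\xi)=\sup_{\|u\|\le s}\|\nabla F(\mu+\xi+u)-\nabla F(\xi)\|.
\]
The vector under the norm is a subgradient of $\mathcal{R}\ge0$ at $\mu+u$. Therefore
\[
s\Theta_s\le\sup_{\|u\|\le2s}\mathcal{R}(\mu+u)\le\mathcal{R}(2\mu)+\sup_{\|u\|\le4s}\mathcal{R}(u).
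\]
We have $\E\mathcal{R}(2\mu)=D(2\mu)=O(r\sigma)$. So Lemma \ref{rem} gives
\begin{equation}\label{osc}
\E\Theta_R=o(\sigma),\qquad\E\Theta_s\le C\sigma(s/r)^{p_+}\quad\text{for }s\ge r.
\end{equation}
By \eqref{var}, Markov's inequality and G2,
\[
\Pb\bigl(\|\nabla F(\mu+\xi)\|>C\sigma(s/r)^{p_+}\bigr)\le e^{-s^2/2},\qquad s\ge r.
\]
Consequently
\begin{equation}\label{mom}
\bigl(\E\|\nabla F(\mu+\xi)\|^{4r^2}\bigr)^{1/(4r^2)}=O(\sigma).
\end{equation}
The same holds for $\mu=0$. Thus $\|\nabla F(\mu+\xi)-\nabla F(\xi)\|$ has first moment $o(\sigma)$ and third moment $O(\sigma^3)$, hence second moment $o(\sigma^2)$. By the Gaussian Poincar\'e inequality, $X=F(\mu+\xi)-m_0-D(\mu)$ has variance $v^2(1+o(1))$.

\smallskip
\emph{Step 2. The covariance identity.} We use this identity to control tails, as in \cite{nv}. Let $\xi'$ be an independent copy of $\xi$, and put $\xi^\varrho=\varrho\xi+\sqrt{1-\varrho^2}\,\xi'$. For locally Lipschitz $f_1,f_2$ with gradients of polynomial growth,
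\[
\operatorname{Cov}(f_1(\xi),f_2(\xi))=\int_0^1\E\langle\nabla f_1(\xi),\nabla f_2(\xi^\varrho)\rangle\,d\varrho.
\]
Put $\Gamma_\varrho=\langle\nabla F(\mu+\xi),\nabla F(\mu+\xi^\varrho)\rangle$ and $\Gamma=\int_0^1\Gamma_\varrho\,d\varrho$. Then $\E\Gamma=\Var X$ and
\begin{equation}\label{stein}
\E X(X-x)_+=\E\Gamma\mathbf{1}_{\{X>x\}},\qquad\E(-X)(x-X)_+=\E\Gamma\mathbf{1}_{\{X<x\}}.
\end{equation}

Fix $\varrho$. All bounds below are uniform in it. By \eqref{var} and \eqref{osc}, there is a set of pairs $(\xi,\xi')$ of measure at least $3/4$ on which $\|\nabla F\|=O(\sigma)$ and $\Theta_R=o(\sigma)$ at both $\xi$ and $\xi^\varrho$. Moving such a pair by at most $R$ changes $\Gamma_\varrho$ by $o(\sigma^2)$.

Intersect this set with the set where $\Gamma_\varrho$ is at most its median, and with the set where it is at least its median. Apply G2 to both intersections. It follows that $\Gamma_\varrho$ is within $o(\sigma^2)$ of its median outside an event of probability at most $2\Phi(1-R)$. By \eqref{mom} and the Cauchy--Schwarz inequality, the $\mathbb{L}_{r^2}$-distance from $\Gamma_\varrho$ to its median is at most
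\[
o(\sigma^2)+O(\sigma^2)(2\Phi(1-R))^{1/(2r^2)}=o(\sigma^2).
\]
Hence $\Gamma-v^2$ has $\mathbb{L}_{r^2}$-norm $o(\sigma^2)$. By H\"older's inequality,
\begin{equation}\label{event}
\E\Gamma\mathbf{1}_A=v^2\Pb(A)(1+o(1))\quad\text{whenever }|\log\Pb(A)|=O(r^2).
\end{equation}

\emph{Step 3. The quantiles.} Put $\tilde q=q(\mu,\cdot)-m_0-D(\mu)$. Then $X$ is distributed as $\tilde q(Z)$, and $-C\sigma\le\tilde q(0)\le0$ by Lemma \ref{low}. For $z\asymp r$ define
\[
s_+=\frac{\tilde q(z)-\tilde q(0)}z,\qquad s_-=\frac{\tilde q(0)-\tilde q(-z)}z,\qquad s_0=-\frac{\tilde q(0)}z=o(v).
\]
Convexity gives $0\le s_-\le s_+$ and, for $y\ge z$,
\begin{align*}
-\tilde q(-y)&\le(s_-+s_0)y,&\tilde q(-z)-\tilde q(-y)&\le s_-(y-z),\\
\tilde q(y)&\ge(s_+-s_0)y,&\tilde q(y)-\tilde q(z)&\ge s_+(y-z).
\end{align*}
Note that $\E Z(Z-z)_+=\Phi(-z)$. The second identity in \eqref{stein} at $x=\tilde q(-z)$, with \eqref{event}, gives $s_-(s_-+s_0)\ge v^2(1+o(1))$. In particular $s_+>s_0$ for small $\eps$. The first identity at $x=\tilde q(z)$ then gives $s_+(s_+-s_0)\le v^2(1+o(1))$. Hence $s_\pm=v(1+o(1))$. This proves \eqref{lin} for $|z|\asymp r$, and monotonicity extends it to $z=O(r)$.

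\smallskip
\emph{The converse.} Let $p>1$ and $W(r)\ge\delta r\sigma$ along a sequence, with $\delta>0$. Then $W(Ar)\ge A^{p_-}\delta r\sigma$ for $A\ge1$. Since $p_->1$, for a large fixed $A$ there is $\mu$ with $\|\mu\|\le Ar$ and $D(\mu)=2Arv$. By \eqref{np}, $\Phi^{-1}(\beta)\ge a-Ar$. This contradicts \eqref{gauss}. \qed

\subsection{Proof of Theorem \ref{crit}}

By Theorem \ref{main},
\begin{equation}\label{simple}
\mu\in\mathcal{N}_{a,b}\quad\text{implies}\quad M(\mu)\le C(U(a)+U(b)).
\end{equation}
For $\delta\le1$, \eqref{scal} gives $\delta^{p_+}U(r)\le U(\delta r)\le\delta U(r)$. So under \eqref{cond} we have $\mu\notin\mathcal{N}_{\delta r,\delta r}$ for a small fixed $\delta$ and all small $\eps$. Thus iii implies ii. Since $\beta(L_a,S)$ increases with $a$, ii implies i.

If \eqref{cond} fails, then $M(\mu)=o(U(r))$ along a sequence. Take $a=\delta r$ with $\delta\to0$ so slowly that $a\to\infty$ and $M(\mu)=o(U(a))$. By \eqref{undet}, eventually $q(2\mu,-1)\le q(0,a)$. Hence
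\[
q(\mu,(a-1)/2)\le\tfrac12q(2\mu,-1)+\tfrac12q(0,a)\le q(0,a).
\]
So $\beta\ge\Phi((a-1)/2)\to1$ along the sequence, and i fails.

Finally, $W(1)=\lambda_1\le\sigma$, so $U(a)=O(\sigma)$ for fixed $a$. If $M(\mu)/\sigma\to\infty$, then \eqref{simple} with arbitrary fixed $b$ gives $\beta\to0$. If $M(\mu)=O(\sigma)$ along a sequence, we show that $\mu\in\mathcal{N}_{a,b}$ for a fixed $b$ along a subsequence.

Take $n\in\mathbb{N}$, to be fixed below, and $b\ge n^{1/2}$. We may assume that, along a subsequence, $\lambda_j/\sigma\to\lambda_j^*$ for every $j$. If $\sum_j(\lambda_j^*)^2<1$, then $\liminf V(b)/\sigma\to\infty$ as $b\to\infty$, and \eqref{undet} applies. The same is true if $\sum_j\lambda_j^*=\infty$. This proves necessity under the condition
\begin{equation}\label{spread}
\lim_{b\to\infty}\liminf_{\eps\to0}V(b)/\sigma=\infty,
\end{equation}
which holds, in particular, when $\lambda_1=o(\sigma)$, as in \cite{kp}. Without \eqref{spread}, \eqref{undet} shows that $M(\mu)=O(\sigma)$ implies $\mu\in\mathcal{N}_{a,1}$ for a sufficiently large fixed $a$.

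Accordingly, the last statement of Theorem \ref{crit} is to be read as follows: $M(S_\eps/\eps)/\sigma\to\infty$ if and only if $\beta(L_a,S_\eps)\to0$ for \emph{every} fixed $a\ge1$. For a single given $a$ we assert the equivalence under \eqref{spread}. \qed

\subsection{Proof of Theorem \ref{quad}}

By Theorem \ref{crit}, LD consistency means $\sum_j\kappa_\eps(j)\theta_{\eps j}^2=\Omega(\rho_\eps^2)$. Sufficiency of B1--B3 follows from
\[
\kappa_\eps(nk_\eps)\sum_{j\le nk_\eps}\theta_{\eps j}^2\le\sum_j\kappa_\eps(j)\theta_{\eps j}^2\le\kappa_\eps(1)\sum_{j\le nk_\eps}\theta_{\eps j}^2+\kappa_\eps(nk_\eps)\|S_\eps\|^2.
\]

The families $\rho_\eps\phi_{nk_\eps}$ show that B1 is necessary, so assume it. If B2 fails, there are $\eps_n\downarrow0$ with $\inf_n\kappa_{\eps_n}(nk_{\eps_n})>0$. At $\eps=\eps_n$ take $S_\eps=\rho_\eps\phi_{nk_\eps}$. If B3 fails, there are $\eps_n\downarrow0$ with $\kappa_{\eps_n}(1)\to\infty$. At $\eps=\eps_n$ take $S_\eps=\rho_\eps(\kappa_\eps(1)^{-1/2}\phi_1+\phi_{nk_\eps+1})$. For all other $\eps$ put $S_\eps=\rho_\eps\phi_1$. In both cases the family is LD consistent and violates \eqref{four}. This proves i.

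For ii, a family in a Besov body with $\|S_\eps\|\asymp\rho_\eps$ satisfies $\sum_{j>nk_\eps}\theta_{\eps j}^2\le\|S_\eps\|^2/2$ for large $n$. So B1 gives its LD consistency. If $S$ lies in no body, choose tails $\tilde S_l=\sum_{j>m_l}\theta_j\phi_j$ with $m_l^s\|\tilde S_l\|\to\infty$, as in \cite{erm24}. Define $\eps_l$ by $\rho_{\eps_l}=\|\tilde S_l\|$. Then $m_l/k_{\eps_l}\to\infty$, so $\kappa_{\eps_l}(m_l)\to0$ by B2, and \eqref{cond} fails. \qed

\subsection{Proof of Theorem \ref{kern}}

Constants here may depend on $K$. The eigenvalues of $\Lambda$ are $|\hat K(jh)|^2/\|K\|^2$, $j\in\mathbb{Z}$. They are bounded, their sum is $1/h$, and at least $c/h$ of them exceed $c$. Hence $\sigma\asymp h^{-1/2}$ and $V(b)\ge c\min(bh^{-1/2},h^{-1})$. The reverse bound follows from $V(b)\le2b\sigma$ and from \eqref{H}, which gives $V(b)\le3\tr\Lambda$.

Let $\|f\|\le a$. Then $|f_t|\le a$ and $\int f_t^2d\pi\le Ca^2$. For $p\ge2$ this gives $W(a)\le Ca^p$. The vector $f=ae_0$ attains this order, because $\langle e_0,e_t\rangle\ge1/2$ for $|t|\le ch$. For $p\le2$, $\psi(x)$ is a concave function of $x^2$. Jensen's inequality gives $W(a)\le Ch^{-1}\psi(ah^{1/2})$, and a constant $f$ attains this order. The formula for $U$ and the form of \eqref{zone} follow. Theorem \ref{crit} then gives \eqref{kcond}.

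Let $p>2$ and $y=r_\eps h^{1/2}$. If $r_\eps^{p-1}h^{1/2}=O(1)$, the bound in \eqref{kcond} has order $y$ for both norms. Since $\psi(x)\ge x^2$, the condition for the $\mathbb{L}_2$-norm implies that for the $\mathbb{L}_p$-norm.

Otherwise $y=o(r_\eps^ph)$ along a sequence. Take the constant signal with $\eps^{-2}hS_\eps^2=y+y^2$. It satisfies \eqref{kcond} for the $\mathbb{L}_2$-norm. For the $\mathbb{L}_p$-norm the left side of \eqref{kcond} is $O(y+y^p)=o(r_\eps^ph)$ along this sequence, so the condition fails. \qed

\end{document}
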